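# COUNTING THE INEQUALITIES VIOLATED BY A LEAST SQUARES SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramley and Winnicka [2] solved linear inequalities in a least squares sense for random systems, and for data split at random into training and testing groups. This paper asks which inequalities such a solution violates. The solution is either regularized by a strongly convex term, or has minimum norm, with ties decided by a vanishing regularization. We show that for every system, the numbers of violated training and testing rows are distributed exactly as the position of a uniformly random lattice path at a stopping time. Every stopping time arises from a regularized problem, and first passage across any monotone one-sided boundary arises from a minimum norm problem. This determines, over all regularized problems, the worst-case probability of every event involving the two counts. Stochastic bounds on the violated set itself are given for independent rows, and the results are applied to linear separability.

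**1. Introduction.** A least squares solution of the inequalities $Ax\le b$ is a vector minimizing $\|(Ax-b)_+\|$, where $v_+$ is the componentwise positive part of $v$ and the norm is Euclidean. Han [12] showed that one can be found by solving finitely many ordinary least squares problems, each on the currently active rows. Bramley and Winnicka [2] made this practical by using QR factorization with column pivoting. They tested the method on random systems, and on classification data divided at random into training and testing groups.

These experiments raise a question about the final active set. The solution is fitted to the training rows, so one might expect it to violate far fewer of them than of the testing rows, particularly when there are many unknowns. What joint distributions can the two counts have?

The answer has a simple description. Shuffle a deck containing a red card for each training row and a black card for each testing row, and turn the cards over until some rule, which sees only the exposed cards, says to stop. For each system there is a rule under which the exposed red and black cards are distributed in number as the active training and testing rows. This holds for minimum norm and regularized solutions, with no assumption on dimension, rank or consistency. If an arbitrary strongly convex regularization term is allowed, every rule occurs.

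The closest earlier work is the scenario theory of Campi and Garatti [4, 5, 10], which gives dimension-free confidence intervals for violation probabilities by solving a moment problem. We obtain the exact worst-case confidence level of every family of intervals, including bounds that the moment constraints do not imply.

Section 2 defines active rows and proves the two properties that are needed. Section 3 proves the main result and compares it with earlier work, and Section 4 proves the converses. Section 5 treats independent rows with different distributions, and Section 6 considers linear separability.

**2. Basics of active rows.** A *row* is an inequality $a^Tx\le b$ with $a\in\Re^n$. For a finite family $T$ of rows, with repetitions counted separately, let

$$f_T(x)=\frac12\sum_{i\in T}(a_i^Tx-b_i)_+^2 .$$

All the results of Section 3, and Theorem 5.2, hold for either of the following choices of solution.

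- *Regularized solution.* A strongly convex function $R:\Re^n\to\Re$ is fixed, and $x_T$ minimizes $R+f_T$. A row, whether or not it belongs to $T$, is *active for $T$* if $a^Tx_T>b$.
- *Minimum norm solution.* Here $x_T$ is the minimizer of $f_T$ of least norm; minimizers exist by [12]. Let $x_T^\delta$ be the regularized solution for $R=\frac\delta2\|x\|^2$. A row is *active for $T$* if $a^Tx_T^\delta>b$ for all sufficiently small $\delta>0$.

In the second case $\|x_T^\delta\|\le\|x_T\|$ and $f_T(x_T^\delta)\le f_T(x_T)+\frac\delta2\|x_T\|^2$, so $x^\delta_T\to x_T$ as $\delta\to0$. The curve $x_T^\delta$ is semialgebraic, so the sign of $a^Tx_T^\delta-b$ is eventually constant. Thus rows with $a^Tx_T>b$ are active, rows with $a^Tx_T<b$ are not, and the limit only decides ties.

Some choice among the least squares solutions is necessary, since a strictly feasible point has no active training rows whatever it does on the testing rows. If the strictly violated rows of $T$ have rank $n$, the solution is unique and Han's algorithm returns $x_T$. In all cases the algorithm returns $x_T^\delta$ when the equations $\sqrt\delta\,x=0$ are appended.

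Now fix a finite *pool* of rows. For a subset $T$, let $Z(T)$ be the set of pool rows active for $T$, and put

$$I(T)=Z(T)\cap T,\qquad B(T)=Z(T)\setminus T .$$

These are the active training and testing rows.

PROPOSITION 2.1. *There is a real function $F$ on the subsets of the pool such that for all $T,T'$:*

1. *If $I(T)\subseteq T'$ and $T'\cap B(T)=\emptyset$, then $Z(T')=Z(T)$.*
2. *If $I(T')\cap B(T)=\emptyset$, then $F(T')<F(T)$ or $I(T')=I(T)$.*

*Proof.* Since the pool is finite, the minimum norm case reduces to the regularized case with one sufficiently small $\delta$. Let $F(T)=\min(R+f_T)$. An inactive row contributes zero value and zero gradient at $x_T$. Adding or deleting such rows therefore changes neither the minimizer nor the minimum, which proves part 1.

For part 2 write $I=I(T)$ and $I'=I(T')$. The rows of $I'$ outside $I$ are inactive for $T$, so

$$F(T')=F(I')\le R(x_T)+f_{I'}(x_T)=R(x_T)+f_{I'\cap I}(x_T)\le F(T).$$

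Equality in the first inequality forces $x_{T'}=x_T$, and hence $I'\subseteq I$. Equality in the second forces $I\subseteq I'$. □

Part 1 gives $Z(T)=Z(I(T))$, so $I(T)$ determines $B(T)$. For continuously distributed data, $I(T)$ is also the index set used in [2, 12]:

PROPOSITION 2.2. *Suppose the rows of $T$ are independent and $\Pr(a_i^Tx=b_i)=0$ for every $i$ and every fixed $x$. Then almost surely $I(T)=\{i\in T:a_i^Tx_T\ge b_i\}$.*

*Proof.* If row $i$ is inactive, then $x_T=x_{T\setminus\{i\}}$. The latter vector is independent of row $i$, so it lies on that row's hyperplane with probability zero. □

**3. Training and testing groups.** Let the pool have $M$ rows. A *stopping rule* is a set of 0–1 words, called codewords, of length at most $M$, such that every word of length $M$ begins with exactly one of them. A word has *type* $(k,l)$ if it contains $k$ ones and $l$ zeros. We need the skew two families theorem of Frankl [9] and Kalai [15]:

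THEOREM 3.1. *Let $(P_t,Q_t)$, $t=1,\dots,N$, be pairs of disjoint sets with $|P_t|=k$ and $|Q_t|=l$. If $P_{t'}\cap Q_t\ne\emptyset$ whenever $t<t'$, then $N\le\binom{k+l}{k}$.*

The main result is deterministic.

THEOREM 3.2. *For every pool of $M$ rows there are a stopping rule and a bijection $\pi$ from subsets of the pool to words of length $M$ such that, for every $T$, the word $\pi(T)$ has $|T|$ ones and begins with a codeword of type $(|I(T)|,|B(T)|)$.*

*Proof.* Call $J$ *closed* if $I(J)=J$, and write $k_J=|J|$ and $l_J=|B(J)|$. By part 1 of Proposition 2.1, each $I(T)$ is closed and $B(I(T))=B(T)$. We first show that for all $k,l\ge0$,

$$\sum_{\substack{J\text{ closed}\\ k_J\le k,\ l_J\le l}}\binom{k+l-k_J-l_J}{k-k_J}\le\binom{k+l}{k}. \tag{1}$$

For each $J$ in the sum take a set $E_J$ of $k+l-k_J-l_J$ new elements, and form all the pairs

$$\bigl(J\cup X,\ B(J)\cup(E_J\setminus X)\bigr),\qquad X\subseteq E_J,\quad |X|=k-k_J .$$

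Each consists of disjoint sets of sizes $k$ and $l$. List the pairs in nondecreasing order of $F(J)$, and suppose that the pair for $(J,X)$ precedes the pair for $(J',X')$. If $J\ne J'$, then $J'$ meets $B(J)$ by part 2 of Proposition 2.1. If $J=J'$, then $X$ and $X'$ are different sets of equal size, so $X'$ meets $E_J\setminus X$. Theorem 3.1 now gives (1).

Next we assign to each closed $J$ a word $c_J$ of type $(k_J,l_J)$, so that no assigned word is a prefix of another. Process the closed sets in nondecreasing order of $k_J+l_J$, and suppose that the current set requires type $(k,l)$. An earlier word $c_J$ is a prefix of exactly $\binom{k+l-k_J-l_J}{k-k_J}$ words of this type if $k_J\le k$ and $l_J\le l$, and of none otherwise. The current set itself contributes 1 to the left side of (1). Hence some word of type $(k,l)$ has no earlier word as a prefix, and we assign it. It is not a prefix of an earlier word either, because none of those is longer.

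Finally, given $T$, put $J=I(T)$. Let $\pi(T)$ be $c_J$ followed by the indicators of membership in $T$ of the $M-k_J-l_J$ rows outside $Z(J)$, in a fixed order. This word has length $M$ and contains $|T|$ ones. It determines $J$, since only one assigned word is a prefix of it, and it then determines $T$. So $\pi$ is injective, and therefore bijective. In particular, the words $c_J$ form a stopping rule. □

Read a word as a lattice path, in which a one is the step $(1,0)$ and a zero is the step $(0,1)$. If $T$ is a uniformly random subset of size $m$, then $\pi(T)$ is a uniformly random path from $(0,0)$ to $(m,M-m)$, and this path passes through $(|I(T)|,|B(T)|)$. This gives:

COROLLARY 3.3. *For a uniformly random training group $T$ of size $m$ and any set $G$ of lattice points,*

$$\Pr\bigl((|I(T)|,|B(T)|)\in G\bigr)\le\Pr(\text{the random path meets }G). \tag{2}$$

In particular, the absolute difference between the active fractions of the two groups is stochastically at most the two-sample Kolmogorov–Smirnov statistic. When $M=2m$, the reflection principle gives

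$$\Pr\bigl(|B(T)|-|I(T)|\ge h\bigr)\le\binom{2m}{m-h}\Big/\binom{2m}{m},\qquad h=1,\dots,m. \tag{3}$$

We next let the testing group become infinite. Write $U_{(1)}\le\dots\le U_{(m)}$ for the order statistics of $m$ independent uniform variables on $[0,1]$, and put $U_{(0)}=0$ and $U_{(m+1)}=1$.

THEOREM 3.4. *Let $T$ consist of $m$ independent rows from any one distribution. Let $I=I(T)$, and let $p$ be the conditional probability, given $T$, that a new row from this distribution is active. Then $(|I|,p)$ can be coupled with the order statistics so that*

$$U_{(|I|)}\le p\le U_{(|I|+1)}. \tag{4}$$

*Consequently, for any intervals $[\lambda_k,\mu_k]\subseteq[0,1]$, $k=0,\dots,m$,*

$$\Pr\bigl(p\notin[\lambda_{|I|},\mu_{|I|}]\bigr)\le\Pr\bigl(U_{(k)}<\lambda_k\text{ or }U_{(k+1)}>\mu_k\text{ for some }k\bigr). \tag{5}$$

*Proof.* Draw a pool of $M$ independent rows and a uniformly random subset $T$ of size $m$. The law of $(|I|,p)$ is the required one for every $M$. Let $j_1<\dots<j_m$ be the positions of the ones in $\pi(T)$, and put $j_0=0$ and $j_{m+1}=M$. By Theorem 3.2,

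$$j_{|I|}\le|Z(T)|\le j_{|I|+1}.$$

Given the pool, the positions form a uniformly random $m$-subset of $\{1,\dots,M\}$, so $(j_k/M)_k$ converges in law to $(U_{(k)})_k$. The other $M-m$ rows are independent of the training rows, so $|Z(T)|/M-p\to0$ in probability. The variables $|I|$, $p$, $|Z(T)|/M$ and $j_k/M$ range over a compact set, so their joint laws converge along a subsequence. Weak inequalities persist in the limit, which gives (4). Inequality (5) follows from (4). □

Two cases are worth recording. By (4), $|p-|I|/m|$ is at most the one-sample Kolmogorov–Smirnov statistic, which exceeds $t$ with probability at most $2e^{-2mt^2}$ [16]. Hence

$$\Pr\bigl(\bigl|p-|I|/m\bigr|>t\bigr)\le2e^{-2mt^2}. \tag{6}$$

Also, $|I|\le k$ and $p>\epsilon$ together imply $U_{(k+1)}>\epsilon$, so

$$\Pr(|I|\le k\text{ and }p>\epsilon)\le\sum_{j=0}^{k}\binom mj\epsilon^j(1-\epsilon)^{m-j}. \tag{7}$$

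This is the same bound that holds for a vector $x$ chosen before the rows are drawn.

We now compare these results with earlier ones. For convex programs with random hard constraints, Campi and Garatti [3] proved a sharp binomial bound in terms of the number of variables. Clarkson [7] and Gärtner and Welzl [11] gave related counting and sampling results for finite pools. A least squares solution can have far more active rows than variables, so the closer results are those of [4, 5, 10], which use the observed number of support constraints. The dimension-free agreement between that number and $mp$ is due to those papers. Their moment constraints express part 1 of Proposition 2.1.

Part 1 alone does not imply (7). For an example, let the "rows" be uniform points on a circle. If $T$ lies in the half circle running clockwise from one of its points, declare that point and the opposite half circle active; otherwise declare everything active. Part 1 holds, but $\Pr(|I|=1,\ p=1/2)=2m/2^m$, whereas (7) allows only $(m+1)/2^m$. The ordering by optimal value in part 2 is what excludes this behaviour.

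The proofs above use only Proposition 2.1, so they also apply to nondegenerate scenario programs. Suppose each subset $T$ of constraints has a unique optimizer, which is unchanged when only the support constraints (those whose deletion changes it) are kept. Let $I(T)$ be the support constraints, $B(T)$ the violated pool constraints, and $F(T)$ the optimal cost. In part 1 the optimizer is unchanged and $I(T')\subseteq I(T)$; a constraint of $I(T)\setminus I(T')$ could be deleted from $T$ without effect, so the two sets agree. In part 2 the optimizer for $T$ is feasible for $I(T')$. If the costs are equal then so are the optimizers, and part 1 gives $I(T)=I(I(T)\cup I(T'))=I(T')$.

Two ingredients of the proof of Theorem 3.2 have precedents. Alon and Kalai [1] used Theorem 3.1 to prove the upper bound theorem for polytopes, and (1) is the condition of Carter and Gill [6] for the existence of a prefix code with prescribed types.

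**4. Sharpness of the bounds.** In this Section the rows are numbered $1,\dots,M$, and a subset is identified with its indicator word. A pool *realizes* a stopping rule if $Z(T)=\{1,\dots,L\}$ whenever $T$ begins with a codeword of length $L$.

THEOREM 4.1. *Every stopping rule is realized by the regularized solutions of a pool of $M$ rows in $\Re^M$, for a suitable $R$.*

*Proof.* Let $w_j=\theta^j$ for a small $\theta>0$, and let row $j$ be $\sqrt{w_j}\,x_j\le0$. For a codeword $c=(c_1,\dots,c_L)$ define $\rho_c=\frac12\sum_{j\le L}w_jc_j$ and

$$x^c_j=\begin{cases}2-c_j,&j\le L,\\-1,&j>L,\end{cases}\qquad g^c_j=\begin{cases}-w_jc_j,&j\le L,\\0,&j>L.\end{cases}$$

Two different codewords $c,c'$ first differ at a position $j$ present in both. Whichever of them has a one there,

$$\rho_{c'}-\rho_c-(g^c)^T(x^{c'}-x^c)=\tfrac12\theta^j+O(\theta^{j+1}).$$

Fix $\theta$ so that all these quantities are positive, and set

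$$R(x)=\max_c\left\{\rho_c+(g^c)^T(x-x^c)+\delta\|x-x^c\|^2\right\}.$$

This function is strongly convex. For small $\delta>0$ the maximum at $x^c$ is attained only by the term $c$, so $\nabla R(x^c)=g^c$. If $T$ begins with $c$, then $\nabla f_T(x^c)=-g^c$. Thus $x_T=x^c$, and this vector violates exactly the rows $1,\dots,L$. □

For one-sided bounds no regularization is needed.

THEOREM 4.2. *Let $0\le h_0\le\dots\le h_M$ be integers. Consider the rule that stops at the first $j\ge0$ for which the first $j$ letters contain fewer than $h_j$ ones, or at $M$ if there is no such $j$. It is realized by the minimum norm solutions of a pool $Ax\le b$ with $A$ square and nonsingular.*

*Proof.* Put $C=5^M$ and $d_j=\frac12(C/2)^{h_{j-1}}$. Let $H$ have unit diagonal and off-diagonal entries $H_{ij}=-C\theta^{|i-j|}$. For small $\theta>0$ it is positive definite, so $H=AA^T$ with $A$ nonsingular. Let $b_j=\theta^j(d_j-1)$. At $x=-\sum_i\theta^i\zeta_ia_i$, the scaled residuals are

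$$\theta^{-j}(a_j^Tx-b_j)=v_j-d_j-\zeta_j+C\sum_{i>j}\theta^{2(i-j)}\zeta_i,\qquad v_j=1+C\sum_{i<j}\zeta_i . \tag{8}$$

Fix $T$, let $L$ be the length of its codeword, and put $J=T\cap\{1,\dots,L\}$. Choose $\zeta$ supported on $J$ so that the right side of (8) vanishes for $j\in J$. At $\theta=0$ this is a nonsingular triangular system, with solution $\zeta_j=v_j-d_j$ on $J$.

We find the signs at $\theta=0$. Let $k_j=|J\cap\{1,\dots,j-1\}|$. We claim that

$$(C/2)^{k_j}\le v_j\le(2C)^{k_j}. \tag{9}$$

This holds for $j=1$. If it holds for some $j\le L$, then $k_j\ge h_{j-1}$ gives $v_j\ge2d_j$. When $j\in J$, it follows that $v_{j+1}=v_j+C(v_j-d_j)$ lies between $(C/2)v_j$ and $2Cv_j$. When $j\notin J$, neither $v_j$ nor $k_j$ changes. This proves (9), and shows that $v_j>d_j$ for $j\le L$. For $j>L$ we have $k_j<h_L\le h_{j-1}$, and since $C>4^{k_j+1}$,

$$d_j\ge\tfrac12(C/2)^{k_j+1}>(2C)^{k_j}\ge v_j .$$

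By continuity, for one sufficiently small $\theta>0$ and all $T$, the multipliers $\zeta_j$ are positive on $J$, and the residual is zero on $J$, positive on $\{1,\dots,L\}\setminus J$, and negative beyond $L$. These include the optimality conditions for $x$ to be the feasible point of least norm for $T$, so $x=x_T$.

It remains to decide the ties on $J$. The vector $z^\delta=-(A_JA_J^T+\delta\,\mathrm{Id})^{-1}b_J$ tends to $(\theta^j\zeta_j)_{j\in J}>0$ as $\delta\to0$. For small $\delta$, the point $-A_J^Tz^\delta$ has residual $\delta z^\delta>0$ on $J$ and strictly satisfies the other rows of $T$. It therefore satisfies the optimality condition for $x_T^\delta$, and the rows of $J$ are active. □

COROLLARY 4.3. *Over regularized problems, equality is attained in (2) for every $G$, and the supremum of the left side of (5) equals its right side. Over minimum norm problems, equality is attained in (3), and the supremum in (5) equals the right side whenever all $\lambda_k=0$ and $\mu_k$ is nondecreasing.*

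*Proof.* For (2), realize the rule that stops on first meeting $G$, or at length $M$. For (3), this rule has the form in Theorem 4.2, with $h_j=\max\{0,\lfloor(j-h)/2\rfloor+1\}$.

For (5), take $G=\{(k,l):k\le m,\ (k+l)/M\notin[\lambda_k,\mu_k]\}$ and draw rows uniformly from the realizing pool. With probability tending to one as $M\to\infty$, the $m$ rows are distinct. They then form a uniformly random subset $T$, and $p=|Z(T)|/M$. The event on the right of (5) is open, so the lower limit of the probability of meeting $G$ is at least its probability. In the one-sided case, use Theorem 4.2 with $h_j=|\{k:\mu_k<j/M\}|$. □

**5. Independent rows.** We turn from the number of active rows to the set itself, and allow the rows to have different distributions. In the simplest case $A$ and $b$ are fixed and only the directions are random. For $\sigma\in\{\pm1\}^m$, let $x(\sigma)$ be the minimum norm least squares solution of the inequalities $\sigma_i(a_i^Tx-b_i)\le0$. Let $A_S^\dagger$ be the pseudo-inverse of the submatrix with rows in $S$, and read $A_\emptyset^\dagger b_\emptyset$ as 0.

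PROPOSITION 5.1. *For any $A\in\Re^{m\times n}$ and $b\in\Re^m$, there is a bijection $S\mapsto\sigma(S)$ from subsets of $\{1,\dots,m\}$ to sign vectors with $x(\sigma(S))=A_S^\dagger b_S$. For $b$ outside a finite union of hyperplanes, the strictly violated rows are those $i\in S$ for which $a_i$ is in the span of the other rows of $A_S$.*

*Proof.* Fix $\delta>0$, let $x^S$ minimize $\|A_Sx-b_S\|^2+\delta\|x\|^2$, and put $r=Ax^S-b$. Each $r_i$ is a linear form in $b$ in which $b_i$ has a nonzero coefficient; for $i\in S$ this follows from $r_S=-\delta(A_SA_S^T+\delta\,\mathrm{Id})^{-1}b_S$. For generic $b$ we can therefore define $\sigma(S)$ by requiring $\sigma_ir_i>0$ on $S$ and $\sigma_ir_i<0$ elsewhere. Then $x^S$ is the regularized solution for $\sigma(S)$, with active set $S$. So the map is injective, and hence bijective.

There are finitely many bijections, so we can pass to the limit along subsequences, first in $b$ and then as $\delta\to0$. This proves the first claim, with $\sigma_ir_i\ge0$ on $S$ and $\sigma_ir_i\le0$ elsewhere. For $i\in S$, the limiting $r_i$ vanishes identically in $b$ exactly when the $i$th coordinate vector is in the range of $A_S$, that is, when $a_i$ is not in the span of the other rows. □

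So inequalities with uniformly random directions have the same solution, in distribution, as a uniformly random subset of the equations. For difference constraints on a graph with generic $b$, the strictly violated edges are distributed as the edges lying on cycles in bond percolation with parameter $1/2$.

The bijection is a form of the unique sink property of complementarity problems [18]. Related identities are known for the probability of consistency [8] and for projections onto cones [13, 14]. The argument depends on the symmetry of the signs, whereas the next result needs only independence.

THEOREM 5.2. *Let the $m$ rows of $T$ be independent, with arbitrary distributions. Let $I=I(T)$, and let $p_i$ be the conditional probability, given $T$, that an independent copy of row $i$ is active. Then $(I,p_1,\dots,p_m)$ can be coupled with vectors $U$ and $U'$, each uniform on $[0,1]^m$, so that*

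$$\{i:U_i<p_i\}\subseteq I\subseteq\{i:U_i'\le p_i\}. \tag{10}$$

*Proof.* Form a pool containing $K$ independent copies of each row, and fix it for the moment. A point $\omega$ of the grid $\{1,\dots,K\}^m$ selects a system $T(\omega)$ containing copy $\omega_i$ of row $i$. Write $F(\omega)=F(T(\omega))$. Let $S_i(\omega)\subseteq\{1,\dots,K\}$ index the copies of row $i$ that are inactive for $T(\omega)$, and put $s_i(\omega)=|S_i(\omega)|$ and $I_\omega=\{i:\omega_i\notin S_i(\omega)\}$.

Let $V$ be the space of polynomials in $t_1,\dots,t_m$ of degree less than $K$ in each variable. Its monomials are $t^e$ with $e\in\{0,\dots,K-1\}^m$. Define

$$\varphi_\omega(t)=\prod_{i\in I_\omega}\ \prod_{\substack{1\le c\le K\\c\ne\omega_i}}(t_i-c)\ \cdot\prod_{i\notin I_\omega}\ \prod_{\substack{c\in S_i(\omega)\\c\ne\omega_i}}(t_i-c).$$

Clearly $\varphi_\omega(\omega)\ne0$. Suppose $\varphi_\omega(\omega')\ne0$ at a grid point $\omega'$. Then $T(\omega')$ contains $I(T(\omega))$, so by part 2 of Proposition 2.1 either $F(\omega)<F(\omega')$ or $I(T(\omega))=I(T(\omega'))$. In the latter case, part 1 gives $\omega_i'\in S_i(\omega)$ for $i\notin I_\omega$, and the second product forces $\omega'=\omega$.

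The matrix $[\varphi_\omega(\omega')]$ is therefore triangular and nonsingular when the grid is ordered by $F$, so the $\varphi_\omega$ form a basis of $V$. A nonzero term in the determinant of their coefficient matrix gives a bijection $\omega\mapsto e(\omega)$ such that $t^{e(\omega)}$ occurs in $\varphi_\omega$. For $i\notin I_\omega$, the degree of $\varphi_\omega$ in $t_i$ is $s_i(\omega)-1$. Hence

$$e_i(\omega)\ge s_i(\omega)\ \Longrightarrow\ i\in I_\omega . \tag{11}$$

For the other inclusion, let $\psi_\omega$ be the functional on $V$ that evaluates at $t_i=\omega_i$ for $i\notin I_\omega$, and takes the divided difference in $t_i$ on the nodes $S_i(\omega)\cup\{\omega_i\}$ for $i\in I_\omega$. It is a combination of evaluations at grid points, with a nonzero coefficient at $\omega$. Any other point $\omega'$ that occurs is obtained by replacing some active rows of $T(\omega)$ with rows inactive for $T(\omega)$. Part 2 of Proposition 2.1 then gives $F(\omega')<F(\omega)$.

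Thus the $\psi_\omega$ form a basis of the dual of $V$, and there is a bijection $\omega\mapsto e'(\omega)$ with $\psi_\omega(t^{e'(\omega)})\ne0$. A divided difference on $s+1$ nodes annihilates polynomials of degree less than $s$, so

$$i\in I_\omega\ \Longrightarrow\ e_i'(\omega)\ge s_i(\omega). \tag{12}$$

Now choose $\omega$ uniformly and independently of the pool. Then $T(\omega)$ has the law of $T$. The vectors with components $1-e_i(\omega)/K$ and $1-e_i'(\omega)/K$ are each uniform on $\{1/K,\dots,1\}^m$. The unselected copies are independent of the selected rows, so $1-s_i(\omega)/K-p_i\to0$ in probability. Taking a subsequential limit in (11) and (12), as in Theorem 3.4, gives (10). □

COROLLARY 5.3. *Suppose the rows are independent and $\alpha_i\le\Pr(a_i^Tx>b_i)\le\beta_i$ for every fixed $x$. Then $I$ stochastically contains a set whose elements are chosen independently with probabilities $\alpha_i$, and is stochastically contained in one chosen independently with probabilities $\beta_i$.*

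*Proof.* By (10) it suffices to show $\alpha_i\le p_i\le\beta_i$. This is immediate in the regularized case. In the minimum norm case, apply the hypothesis at $x_T^\delta$ and use dominated convergence. □

For the Gaussian test problems of [2], $\alpha_i=\beta_i=1/2$, so $I$ is a uniformly random subset. The active submatrix has $m/2$ rows on average, which equals its number of columns when $m=2n$. This is the shape for which the most iterations were observed in [2], although we prove nothing here about iteration counts.

**6. Application to the linear separability problem.** Given points $u_i$ with labels $y_i=\pm1$, the method of [2] finds a hyperplane $w^Tu=\gamma$ by solving

$$y_i(w^Tu_i-\gamma)\ge1,\qquad i=1,\dots,m, \tag{13}$$

in a least squares sense, and then adjusts $\gamma$. The active set carries information about the errors in both directions.

PROPOSITION 6.1. *Let $(w,\gamma)$ be the minimum norm or a regularized solution of (13), with active set $I$.*

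1. *Suppose the labeled points are independent and identically distributed. With probability at least $1-\epsilon$, every hyperplane $w^Tu=\gamma'$ with $|\gamma'-\gamma|<1$ has misclassification probability at most $|I|/m+\sqrt{\log(2/\epsilon)/(2m)}$.*
2. *Suppose the points are fixed and the labels are independent. Then $I$ stochastically contains the set of errors of the rule that predicts the likelier label at each point.*

*Proof.* A new point misclassified by such a hyperplane strictly violates its inequality in (13), so the misclassification probability is at most $p$. Part 1 follows from (6). For part 2, any $(w,\gamma)$ strictly violates the inequality for at least one of the two labels of $u_i$. Corollary 5.3 therefore applies with $\alpha_i=\min\{\Pr(y_i=1),\Pr(y_i=-1)\}$. □

Part 2 is a finite-sample counterpart, for this loss, of Steinwart's asymptotic lower bound on the number of support vectors [19]. For a fixed database split at random, as in [2], Corollary 3.3 applies with no assumption about how the data arose. The use of triangular families of polynomials in Theorem 5.2 follows the linear algebra method of combinatorics; the nearest instance we know is the bound of [17] for teaching sets.

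**7. Summary and Future Work.** For minimum norm and regularized least squares solutions, the numbers of active training and testing rows behave exactly as a stopped lattice path. For regularized problems this is a complete description, since every stopping rule occurs. The resulting bounds for monotone one-sided boundaries are already sharp for minimum norm solutions.

Three questions remain. We do not know which other stopping rules can be realized without regularization, or whether a single uniform vector can serve for both inclusions in (10). Also, when the solution is not unique, the QR implementation of [2] need not return the one of minimum norm, and it would be useful to know how far its active set can depart from the laws found here.
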